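# The Geometric Price of DC Decompositions in Projection-free Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth function can be written as a difference of convex (DC) functions in many ways, and each way defines a different DC algorithm. We determine what the best choice can achieve in the worst case on any given convex domain. Frank-Wolfe reaches gap $\epsilon$ in $\mathcal O(L\Delta/\epsilon^2)$ iterations, where $L$ is the affine-invariant smoothness constant and $\Delta$ is the initial suboptimality. In an explicit range of parameters, we prove that the DC algorithm with the best decomposition needs $\Theta(\kappa L\Delta/\epsilon^2)$ iterations. Here $\kappa$ is the squared Banach-Mazur distance from the symmetrized domain to a Euclidean ball. It is proportional to the dimension for the cube, the simplex and the Birkhoff polytope. The lower bound holds even if the decomposition is designed with full knowledge of the objective and all subproblems are solved exactly. Changing the decomposition occasionally does not remove the loss, but a rank-one update at every iteration does. Our construction also characterizes the Banach spaces on which every smooth function is DC.

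## 1 Introduction

Consider the problem

$$\min_{x\in\mathcal D}\ \phi(x),\tag{1}$$

where $\mathcal D\subset\mathbb R^d$ is a compact convex set with nonempty interior and $\phi$ is smooth but possibly nonconvex. One can apply the Frank-Wolfe algorithm (FW) to (1) directly. One can also write $\phi=f-g$ with $f$ and $g$ convex and apply the DC Algorithm (DCA), which repeatedly linearizes $g$ and minimizes the resulting convex function.

Maskan, Hou, Sra and Yurtsever (2025) developed the second approach into a projection-free framework, DC-FW, in which FW solves the convex subproblems. Their bound on the number of FW steps has the same dependence on the accuracy as that of standard FW. They argue that the freedom to choose $f$ and $g$ lets the method adjust to the geometry of the problem, and they propose adaptive decompositions as a future direction.

FW sets a demanding standard here. Its guarantee depends only on the smoothness of $\phi$ in the norm generated by $\mathcal D$, so it pays nothing for the shape of the domain. The usual decompositions add a Euclidean quadratic, and their guarantees can be worse by a factor of $d$. One would hope that a better decomposition removes this factor. Oracle lower bounds cannot decide the matter, since FW itself avoids the factor, and since a decomposition may encode arbitrary global information about $\phi$.

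We show that no fixed decomposition removes the factor, and we determine its size on every domain.

### 1.1 Summary of Contributions

1. We prove that on every convex body of dimension at least five, the worst-case complexity of DCA under the best decomposition is $\Theta(\kappa)$ times the FW bound (Theorem 2). Thus a quadratic in suitable coordinates is minimax optimal among all differentiable decompositions. DCA matches FW only if $\mathcal D-\mathcal D$ is within a constant factor of an ellipsoid.

2. For $\ell_p$ and Schatten balls with $p\ge2$, we prove the same bound at moderate accuracy (Theorem 5). On the cube there are problems that FW solves in $\mathcal O(\log d)$ iterations, while every decomposition needs $\Omega(d\log d)$.

3. We show that adaptation must be persistent. The lower bound survives a number of changes of decomposition proportional to $\Delta/\epsilon$, with a factor depending on $d$ (Theorem 7). A rank-one change at every iteration eliminates $\kappa$ (Theorem 8).

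4. We prove that every $C^{1,1}$ function on a Banach space is DC only if the space has an equivalent norm with modulus of convexity of power type 2 (Theorem 9). This condition was known to be sufficient.

## 2 Related Work

### 2.1 DC Algorithm and the Choice of Decomposition

Le Thi and Pham Dinh (2018) survey DCA and emphasize the choice of decomposition. Non-asymptotic rates appear in Yurtsever and Sra (2022) and Abbaszadehpeivasti et al. (2024). The latter paper and Gratton and Toint (2026) give examples on which the rates are attained. These examples specify both $f$ and $g$, so they do not exclude a faster decomposition of the same objective.

Bomze and Locatelli (2004) and Ahmadi and Hall (2018) study undominated decompositions of quadratics and polynomials. Rotaru et al. (2025) optimize a quadratic shift between the two components. Faust et al. (2023) and Niu (2026) interpret the decomposition as a choice of Bregman or Riemannian geometry.

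### 2.2 Projection-free Methods

The affine-invariant analysis of FW is due to Jaggi (2013) for convex objectives and to Lacoste-Julien (2016) for nonconvex ones. Measuring smoothness in the norm generated by the domain follows d'Aspremont et al. (2018). With a quadratic $f$, DC-FW is a nonconvex form of conditional gradient sliding (Lan and Zhou, 2016).

Known lower bounds hide information about the objective (Vavasis, 1993; Guzmán and Nemirovski, 2015; Carmon et al., 2020) or restrict access to the domain (Lan, 2013; Grimmer and Liu, 2026). In our setting both are known. We borrow the idea of a long descending valley from Vavasis.

### 2.3 DC Functions on Normed Spaces

Duda et al. (2003) relate moduli of convexity of power type 2 to the DC property of vector-valued $C^{1,1}$ mappings. For real-valued functions, Zelený (2002) constructed a $C^{1,1}$ function on $\ell_p$, $p>2$, that is not DC. Kalton et al. (2008) settled all $L_p$ spaces and characterized DC quadratic forms. These are the closest precedents for the idea that the geometry of a norm can obstruct a decomposition. Our perturbations are localized high-frequency oscillations, a device that goes back to Nash (1954).

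## 3 DCA with the Best Decomposition

Let $B=\mathcal D-\mathcal D$, and let $\|\cdot\|$ be the norm with unit ball $B$. A function is *$L$-smooth* if $\|\nabla\phi(x)-\nabla\phi(y)\|_*\le L\|x-y\|$ for all $x,y$. The constant $L$ is affine invariant and bounds the FW curvature constant. To compare decompositions we need a stationarity measure that does not depend on them, so we use

$$\mathrm{gap}_{\rm FW}(x)=\max_{s\in\mathcal D}\ \langle\nabla\phi(x),x-s\rangle .$$

**Definition 1.** A *decomposition* of $\phi$ is a pair of continuously differentiable convex functions $f,g$ on $\mathcal D$ with $\phi=f-g$. At $x_t$ it defines the convex majorant

$$\hat\phi_t(x)=f(x)-g(x_t)-\langle\nabla g(x_t),x-x_t\rangle .$$

A *run of DCA with tolerance $\delta$* is a sequence in $\mathcal D$ such that, for every $t$,

$$\hat\phi_t(x_{t+1})\le\hat\phi_t(x_t),\qquad \max_{s\in\mathcal D}\ \langle\nabla\hat\phi_t(x_{t+1}),x_{t+1}-s\rangle\le\delta.\tag{2}$$

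This covers exact DCA. It also covers the outer iterates of DC-FW with line-search or the Demyanov-Rubinov step-size. We place no bound on the smoothness of $f$ or on the cost of finding it.

**Definition 2.** The number $\kappa=\kappa(\mathcal D)$ is the least constant for which some quadratic form $M$ satisfies

$$\|v\|^2\le M(v)\le\kappa\|v\|^2\qquad\text{for all }v.\tag{3}$$

Thus $\sqrt\kappa$ is the Banach-Mazur distance from $B$ to a Euclidean ball, and $1\le\kappa\le d$ by John's theorem. The following upper bounds are standard.

**Lemma 1.** *Let $\phi$ be $L$-smooth, $\phi(x_0)-\min_{\mathcal D}\phi\le\Delta$ and $0<\epsilon\le L$. FW with line-search reaches $\mathrm{gap}_{\rm FW}\le\epsilon$ within $2L\Delta/\epsilon^2$ iterations. DCA with $f=\frac L2M$, where $M$ satisfies (3), and tolerance $\delta\le\epsilon^2/(4\kappa L)$ does so within $4\kappa L\Delta/\epsilon^2$ iterations.*

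Our main result is that no decomposition improves the second bound by more than a constant. Throughout, $c$ and $C$ denote positive universal constants.

**Theorem 2.** *Let $\mathcal D\subset\mathbb R^d$ be any convex body with $d\ge5$, and suppose that*

$$0<\epsilon\le\Delta\le L\Lambda^{-C},\qquad\text{where }\Lambda=d\,(\Delta/\epsilon)^{1/d}.\tag{4}$$

*There is an $L$-smooth function $\phi$ with the following property. For every decomposition of $\phi$, there is a point $x_0\in\mathcal D$ with $\phi(x_0)-\min_{\mathcal D}\phi\le\Delta$ from which every run of DCA with tolerance $\delta\le\epsilon^2/L$ satisfies*

$$\mathrm{gap}_{\rm FW}(x_t)>\epsilon\qquad\text{for all }t\le c\,\kappa\,\frac{L\Delta}{\epsilon^2}.\tag{5}$$

If $\Delta/\epsilon\le2^d$, then (4) holds whenever $\epsilon\le\Delta\le L/\mathrm{poly}(d)$. In the range (4), Lemma 1 and Theorem 2 give

$$\sup_{\phi}\ \inf_{\phi=f-g}\ \sup_{x_0}\ \#\{\text{iterations of DCA}\}=\Theta\Big(\kappa(\mathcal D)\frac{L\Delta}{\epsilon^2}\Big).$$

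**Outline of the proof.** Put $h=f+g$, so that $h\pm\phi$ are convex. The hard objective has two parts. The first is a family of narrow valleys that DCA cannot leave. If DCA passes quickly through a straight piece of a valley, then $h$ has little curvature along that piece. The second part is an oscillation of tiny amplitude, which forces $h$ to be almost strongly convex with respect to $\|\cdot\|$. Averaging the Hessian of $h$ over a small cube gives a quadratic form that is large in every direction and small along the valleys. We choose the valley directions so that such a form contradicts Definition 2.

**Remark 3** (Comparison with Maskan et al., 2025). Their bound on the number of FW steps involves the Euclidean smoothness constant of $f$ and the diameter of $\mathcal D$. Theorem 2 is consistent with that bound, and shows that its agreement with FW does not extend to the dependence on the domain. The loss already occurs in the outer loop, so a faster inner solver cannot repair it.

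**Remark 4** (Scope). Theorem 2 concerns the class of all smooth objectives, and smaller classes can behave better. For quadratics on the cube, Grothendieck's inequality supplies an $\mathcal O(L)$-smooth quadratic $f$; see Kalton et al. (2008, Section 1). We use the differentiability of $f$, which DC-FW also requires. We do not cover nondifferentiable decompositions combined with a tailored choice of subgradients.

## 4 Special Cases for Common Domains

### 4.1 Norm Balls

For the unit ball of $\ell_p^n$, and for the Schatten-$p$ ball of $n\times n$ matrices, $\kappa=n^{|1-2/p|}$ (Tomczak-Jaegermann, 1989). When $p\ge2$, we can remove the polynomial restriction on $\Delta$.

**Theorem 5.** *Let $2\le p\le\infty$ and $n\ge5$, and let $\mathcal D$ be one of these two balls, so that $d=n$ or $d=n^2$. Put $q=\min\{p,2\log n\}$. The conclusion of Theorem 2 holds whenever*

$$0<\epsilon\le\Delta\le\min\{cL/q,\ 2^d\epsilon\}.$$

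Take $\epsilon=\Delta=cL/q$. On the $\ell_4$ ball, FW then needs $\mathcal O(1)$ iterations and every decomposition needs $\Omega(\sqrt n)$. On the cube and the spectral norm ball, the two counts are $\mathcal O(\log n)$ and $\Omega(n\log n)$.

### 4.2 Simplex and Birkhoff Polytope

We regard each polytope as a convex body in its affine hull.

**Lemma 6.** *The probability simplex in $\mathbb R^n$ has $\kappa=\Theta(n)$. The Birkhoff polytope of $n\times n$ matrices has $\kappa=\Theta(n^2)$.*

On both domains, the loss is therefore proportional to the dimension.

## 5 Adaptive Decompositions

We now allow each step in (2) to use its own decomposition of $\phi$.

### 5.1 Occasional Changes

**Theorem 7.** *In the setting of Theorem 2, suppose also that $\Delta/\epsilon\ge d^{Cd}$. There are an $L$-smooth $\phi$ and a single point $x_0$ with $\phi(x_0)-\min_{\mathcal D}\phi\le\Delta$ such that (5) holds for every run from $x_0$ that has tolerance $\delta\le\epsilon^2/L$ and changes its decomposition at most $d^{-Cd}\Delta/\epsilon$ times.*

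The decompositions and the times of the changes may depend on $\phi$, on $x_0$ and on the trajectory.

### 5.2 A Change at Every Iteration

Fix any quadratic form $M\ge\|\cdot\|^2$, such as a multiple of the squared Euclidean norm, and write $M(\cdot,\cdot)$ for its bilinear form. The following method removes the excess curvature of $M$ along the current FW direction.

---

**Algorithm 1** Adaptive DC-FW

**Input:** $x_0\in\mathcal D$ and a tolerance $\delta>0$. For $t=0,1,\dots$:

1. Compute $s_t\in\arg\min_{s\in\mathcal D}\langle\nabla\phi(x_t),s\rangle$ and set $v_t=s_t-x_t$. Stop if $v_t=0$.
2. Set $f_t(x)=L\,M(x)-L\max\{M(v_t)-1,0\}\,M(v_t,x)^2/M(v_t)^2$.
3. Starting at $x_t$, run FW with line-search on $x\mapsto\langle\nabla\phi(x_t),x\rangle+f_t(x-x_t)$ until its FW gap is at most $\delta$. Call the result $x_{t+1}$.

---

Let $\mathrm{gap}_{\rm DC}(x)=\max_{y\in\mathcal D}\{\langle\nabla\phi(x),x-y\rangle-\frac L2M(y-x)\}$. This is the gap of Maskan et al. (2025) for the fixed choice $f=\frac L2M$.

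**Theorem 8.** *Under the assumptions of Lemma 1, each pair $(f_t,f_t-\phi)$ is a decomposition of $\phi$, and Algorithm 1 satisfies*

$$\min_{0\le\tau\le t}\mathrm{gap}_{\rm DC}(x_\tau)\le\frac{2\Delta}{t+1}+2\delta .$$

*If $\delta\le\epsilon^2/(8L)$, it also reaches $\mathrm{gap}_{\rm FW}\le\epsilon$ within $8L\Delta/\epsilon^2$ outer iterations.*

Each outer iteration evaluates $\nabla\phi$ once, so the method has the gradient complexities of DC-FW and FW simultaneously. The proof is elementary. Together with Theorem 2, it shows that an explicit adaptive rule beats every fixed decomposition by a factor $\Omega(\kappa)$ in worst-case outer iterations.

## 6 When Is Every Smooth Function DC?

In infinite dimensions, the obstruction behind Theorem 2 can rule out a decomposition altogether. A norm has *modulus of convexity of power type 2* if there is $a>0$ such that $\|\frac{x+y}2\|\le1-a\|x-y\|^2$ for all $x,y$ in its unit ball.

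**Theorem 9.** *For a real Banach space $X$, the following are equivalent.*

1. *Every function $X\to\mathbb R$ with a Lipschitz derivative is a difference of two continuous convex functions.*
2. *$X$ has an equivalent norm with modulus of convexity of power type 2.*

The implication 2 $\Rightarrow$ 1 is due to Duda et al. (2003); see also Kalton et al. (2008, Fact 3.2). Our contribution is the converse.

## 7 Conclusions

We determined, up to universal constants, how well a fixed DC decomposition can adapt to a convex domain. In the worst case it does no better than a quadratic fitted to that domain, and it loses a factor $\kappa(\mathcal D)$ against FW. Adapting the decomposition at every iteration removes the loss.

Two questions remain open. On general domains our bound is tight only in the range (4), and the complexity for $\Delta$ comparable to $L$ may be different, for example on the simplex. The exact number of changes of decomposition needed to match FW also remains to be determined, between the bounds of Theorems 7 and 8.

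## A Proofs and Technical Details

All exponents written $\mathcal O(1)$ are universal. For a function $h$, we write

$$\mathsf D^2h(x;v)=h(x+v)+h(x-v)-2h(x),\qquad h_x(y)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle .$$

### A.1 Proof of Lemma 1

Suppose $\mathrm{gap}_{\rm FW}(x_t)>\epsilon$. The FW direction has norm at most one, so a step of size $\epsilon/L$ decreases $\phi$ by at least $\epsilon^2/(2L)$. This proves the first bound.

The function $\frac L2M-\phi$ is convex by (3), and

$$\hat\phi_t(x)=\phi(x_t)+\langle\nabla\phi(x_t),x-x_t\rangle+\tfrac L2M(x-x_t).$$

A step of size $\epsilon/(\kappa L)$ in the FW direction decreases $\hat\phi_t$ by at least $\epsilon^2/(2\kappa L)$. By (2) and convexity, $\phi(x_{t+1})\le\hat\phi_t(x_{t+1})\le\min_{\mathcal D}\hat\phi_t+\delta$. Hence $\phi$ decreases by at least $\epsilon^2/(4\kappa L)$. ∎

### A.2 Oscillations that Force Strong Convexity

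**Lemma 10.** *Let $\Omega$ be a bounded open convex subset of a Banach space $X$, let $F$ be a finite set of affine lines, and let $\theta>0$. There is a $1$-smooth $\chi:X\to\mathbb R$ with $|\chi|\le\theta$ and $\|\nabla\chi\|_*\le\theta$ that has the following property. If $[x-v,x+v]\subset\Omega$ lies on a line of $F$, and $h\pm\chi$ are convex on this segment, then*

$$\mathsf D^2h(x;v)\ge\|v\|^2-\theta .$$

*Proof.* Let $P$ be a bounded projection onto the finite-dimensional span $E$ of the lines, and fix a small $\theta'>0$. For the $j$th line, choose a unit direction $u_j$ and a functional $a_j$ with $\|a_j\|_*=\langle a_j,u_j\rangle=1$. On this line, choose a finite union $I_j$ of compact intervals that misses the other lines and covers the part of the line in $\Omega$, except for length at most $\theta'$. Take smooth functions $\vartheta_j:E\to[0,1]$ with disjoint compact supports and $\vartheta_j=1$ on $I_j$.

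Let $\sigma$ be a smooth periodic function such that $|\sigma''|\le1$ and $|\sigma''|$ has mean at least $1-\theta'$. For large $\nu$, define

$$\chi(x)=(1-\theta')\sum_j\vartheta_j(Px)\,\nu^{-2}\sigma(\nu\langle a_j,x\rangle).$$

As $\nu\to\infty$, both $\chi$ and $\nabla\chi$ tend to zero uniformly. Also, uniformly in $x$,

$$\nabla^2\chi(x)=(1-\theta')\sum_j\vartheta_j(Px)\,\sigma''(\nu\langle a_j,x\rangle)\,a_j\otimes a_j+o(1).$$

At most one summand is nonzero at each point, so $\chi$ is $1$-smooth for large $\nu$.

Parametrize a line of $F$ by arclength $t$. The integral of $1-|\chi''|$ over its part in $\Omega$ becomes arbitrarily small if we first take $\theta'$ small and then $\nu$ large. If $h\pm\chi$ are convex on the segment, the measure $h''$ dominates $|\chi''|\,dt$. Placing $t=0$ at $x$, we obtain

$$\mathsf D^2h(x;v)\ge\int_{|t|<\|v\|}(\|v\|-|t|)\,|\chi''|\,dt\ge\|v\|^2-\|v\|\int_{|t|<\|v\|}(1-|\chi''|)\,dt\ge\|v\|^2-\theta .\qquad∎$$

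In $\mathbb R^d$, enumerate the lines through two rational points. Let $\chi_k$ be given by Lemma 10 for the first $k$ lines, with $\Omega=\operatorname{int}\mathcal D$ and $\theta=1/k$.

We use the following consequence. Let $\phi_0$ be $\frac14$-smooth, and let $h_k\pm(\phi_0+\frac34\chi_k)$ be convex. Suppose a subsequence of $h_k$ converges pointwise to a finite function $h$ on an open convex set. Then, for all segments in that set,

$$\mathsf D^2h(x;v)\ge\tfrac12\|v\|^2.\tag{6}$$

Indeed, on a line with arclength $t$, the functions $\frac43(h_k+t^2/8)\pm\chi_k$ are convex. Lemma 10 gives (6) for rational $x$ and $v$. Continuity of the convex function $h$ gives it in general.

### A.3 Construction of the Valleys

For the lower bounds we rescale so that $L=1$. This subsection and the next use the following setting.

- We have $d\ge5$ and $\varrho B\subset\mathcal D$ for some $\varrho\in(0,\frac12]$. In particular, $0\in\mathcal D\subset B$.
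- We fix $0<r\le\varrho/100$ and put $\eta=\varrho r/1000$.
- An auxiliary norm satisfies $|x|\le\|x\|\le\lambda|x|$, and $|\cdot|^2$ is $\beta$-smooth with respect to $|\cdot|$.

A *route* is a sequence $\bar p_0,\dots,\bar p_N\in\frac\varrho{10}B$ in which each edge $l=0,\dots,N-1$ has a *label* $(z,v)$ satisfying

$$v\in\mathcal D,\qquad\|\bar p_l-(z-2rv)\|\le\eta,\qquad\|\bar p_{l+1}-(z+2rv)\|\le\eta .$$

Suppose we are given $J$ routes with $N\ge3$ edges each. They may intersect and repeat. Put $K=J(N+1)$ and $A=\lambda K^{1/d}/\eta$.

**Lemma 11.** *There is a $\beta A^{\mathcal O(1)}$-smooth function $\Psi:\mathbb R^d\to[0,2]$ with the following properties. To each route correspond points $p_l$ with $\|p_l-\bar p_l\|\le\eta$, an open set $U\subset\frac\varrho8B$, and a continuous function $\tau:U\to(0,N)$. The sets $U$ are disjoint, and $\Psi$ vanishes outside their union. With $w_l=p_{l+1}-p_l$:*

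*(a) Some $x_0\in U$ has $\tau(x_0)=1$ and $\Psi(x_0)\ge1$.*

*(b) If $\tau(x)\le N-1$, then some $V\in\operatorname{conv}\{w_l\}+\eta B$ satisfies $\langle\nabla\Psi(x),V\rangle\ge\Psi(x)/(2N)$.*

*(c) If $\tau(x)=l+\theta$ with $1\le l\le N-2$ and $\theta\in[\frac14,\frac34]$, then $\|x-p_l-\theta w_l\|\le\eta$ and $\langle\nabla\Psi(x),w_l\rangle\le1/N$.*

*Proof.* We work in the norm $|\cdot|$, with accuracy $\eta_0=\eta/\lambda$. Smoothness in this norm implies smoothness in $\|\cdot\|$ with the same constant.

*Step 1: general position.* Choose the $K$ points one at a time. Each is taken within $\eta_0$ of its nominal position, and at distance at least $\xi$ from the affine hull of any five or fewer earlier points.

For $\xi\le\eta_0$, the part of a ball of radius $\eta_0$ within $\xi$ of one such flat is covered by $(9\eta_0/\xi)^4$ balls of radius $2\xi$. There are at most $K^5$ flats, so the excluded fraction of the volume is at most $18^4K^5(2\xi/\eta_0)^{d-4}$. Since $d/(d-4)\le5$, this is less than one for some $\xi=A^{-\mathcal O(1)}$.

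Consequently, any six or fewer chosen points satisfy

$$\max_i|\alpha_i|\le5(2/\xi)^5\Big|\sum_i\alpha_ip_i\Big|\qquad\text{whenever }\sum_i\alpha_i=0.\tag{7}$$

To see this, number these points in the order of selection and write the sum as $\sum_{i\ge2}\alpha_i(p_i-p_1)$. The last coefficient is at most $1/\xi$ times the norm of the sum. All mutual distances are at most one, so deleting the last term multiplies the norm by at most $2/\xi$. Repeating this proves (7).

*Step 2: smooth curves.* For each route, interpolate $l\mapsto p_l$ linearly and extend it affinely beyond the ends. Convolve with an even smooth probability density supported in $[-\frac18,\frac18]$. The resulting curve $\gamma:[0,N]\to\mathbb R^d$ has $\gamma'\in\operatorname{conv}\{w_l\}$, and its first three derivatives are bounded by universal constants. It agrees with the linear interpolant on each $[l+\frac18,l+\frac78]$.

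Each $\gamma(t)$ is a convex combination of at most three consecutive vertices, with mean index $t$. Let $\alpha_i$ be the coefficients of $\gamma(t)-\gamma(t')$. If the two combinations share no vertex, then $\max|\alpha_i|\ge\frac13$. Otherwise $|t-t'|\le12\max|\alpha_i|$. By (7), there is $\mu=A^{-\mathcal O(1)}$ with

$$|\gamma(t)-\gamma(t')|\ge\mu\min\{|t-t'|,1\},\tag{8}$$

and such that different curves are at least $\mu$ apart.

By (7) and the Hahn-Banach theorem, for $1\le l\le N-1$ there is a functional $a_l$ of norm at most $A^{\mathcal O(1)}$ with $\langle a_l,w_{l-1}\rangle=\langle a_l,w_l\rangle=1$. Put $a_0=a_1$ and $a_N=a_{N-1}$. Let $a(t)=a_l$ on $[l-\frac18,l+\frac45]$, and pass smoothly from $a_l$ to $a_{l+1}$ through convex combinations on $[l+\frac45,l+\frac78]$. Then $\langle a(t),\gamma'(t)\rangle=1$ for all $t$, and the first three derivatives of $a$ are bounded by $A^{\mathcal O(1)}$.

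*Step 3: tubes.* Let $\omega=A^{-C_1}$ for a large universal constant $C_1$, and define

$$U=\{\gamma(t)+y:\ 0<t<N,\ \langle a(t),y\rangle=0,\ |y|<\omega\}.$$

These sets are disjoint and lie in $\frac\varrho8B$. By (8), two representations of the same point $x$ have parameters within $2\omega/\mu$ of each other. Between these parameters, the function $t\mapsto\langle a(t),x-\gamma(t)\rangle$ has derivative $-1+\langle a'(t),x-\gamma(t)\rangle\le-\frac12$. Hence the parameter $t=\tau(x)$ is unique.

By the implicit function theorem, $U$ is open and $\tau$ is smooth, with

$$\nabla\tau(x)=\frac{a(\tau)}{1-\langle a'(\tau),y\rangle},\qquad y=x-\gamma(\tau(x)).$$

In particular, the first two derivatives of $\tau$ and $y$ are bounded by $A^{\mathcal O(1)}$.

*Step 4: the function.* Fix a smooth $\zeta:\mathbb R\to[0,1]$ with $\zeta(0)=1$ that vanishes on $[\frac14,\infty)$. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to one on $[1,N-1]$, zero outside $[\frac12,N-\frac12]$ and nondecreasing on $[0,1]$, with universal bounds on $\psi'$ and $\psi''$. Put $\pi(t)=(1+t/N)\psi(t)$. Then $\pi'\ge\pi/(2N)$ on $[0,N-1]$. Define

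$$\Psi(x)=\zeta(|y|^2/\omega^2)\,\pi(\tau(x))$$

on each tube, and $\Psi=0$ elsewhere. Its support is a compact subset of the tubes, and the chain rule gives the stated smoothness. Property (a) holds with $x_0=\gamma(1)$.

For (b), let $\alpha=-\langle a'(\tau),y\rangle$ and $V=(1+\alpha)\gamma'(\tau)+\alpha'y$. Here $\alpha'$ is chosen so that the derivative of $|\cdot|^2$ at $y$ annihilates $\alpha\gamma'+\alpha'y$, with $\alpha'=0$ if $y=0$. This derivative has norm $2|y|$ and takes the value $2|y|^2$ at $y$. Hence $|\alpha'y|\le|\alpha\gamma'|$, and $|V-\gamma'|\le2|\alpha|\le\eta_0$.

The derivative of $\tau$ along $V$ is one. The derivative of $y$ along $V$ is therefore $V-\gamma'$, and that of $|y|^2$ is zero. It follows that $\langle\nabla\Psi,V\rangle=\zeta\,\pi'(\tau)\ge\Psi/(2N)$.

In case (c) we have $a'(\tau)=0$, so $V=\gamma'=w_l$. Moreover $\pi'=1/N$ and $|y|<\omega\le\eta_0$. This proves (c). ∎

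### A.4 Fast Crossings Force Small Curvature

Put $H=64r\epsilon N$ and $\phi_k=-H\Psi+\frac34\chi_k$. Assume that

$$H\le\Delta/2,\qquad H\Psi\text{ is }\tfrac14\text{-smooth},\qquad\epsilon\le\varrho/4,\qquad\delta\le\epsilon^2,\tag{9}$$

and that $1/k\le\min\{\epsilon/2,H/4\}$. Then $\phi_k$ is $1$-smooth. Each point $x_0$ in Lemma 11(a) satisfies $\phi_k(x_0)-\min_{\mathcal D}\phi_k\le H+2/k\le\Delta$.

For a differentiable convex $h$, define

$$E_v(x)=\mathsf D^2h(x;rv/2),\qquad S(x)=\max_{\|y-x\|\le4\eta}h_x(y).$$

We call the move from $x_t$ to $x_{t+1}$ *step $t$*.

**Lemma 12.** *Consider a run on $\phi_k$ that starts at the point $x_0$ of a route and has $\mathrm{gap}_{\rm FW}(x_T)\le\epsilon$. The decomposition may vary between steps. There are indices*

$$0\le t_1\le t_1'\le t_2\le\dots\le t'_{N-2}<T$$

*with the following property. Suppose steps $t_l,\dots,t'_l$ all use the decomposition $(f,g)$. Let $h=f+g$, and let $(z,v)$ be the label of edge $l$. Then, with $j=t'_l-t_l$,*

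$$E_v(x)\le18r\epsilon j+2\Delta+2S(x)\qquad\text{whenever }\|x-z\|\le\eta.\tag{10}$$

*Proof.* Write $\phi=\phi_k$, and interpolate the iterates linearly in time.

*The run follows its valley.* On $[x_t,x_{t+1}]$, convexity and (2) give $\phi\le\hat\phi_t\le\phi(x_t)\le\phi(x_0)$. Hence $\Psi\ge\frac12$ on the whole interpolated path, and the path stays in its initial tube.

Let $x$ be a point of the path with $\tau(x)\le N-1$, and take $V$ from Lemma 11(b). Each $w_l$ is within $4\eta$ of $4r\mathcal D$. So $V=4r\bar v+e$ with $\bar v\in\mathcal D$ and $\|e\|\le5\eta$. Since $\|2x+e/(4r)\|\le\varrho$,

$$x+\frac V{8r}=\frac12\bar v+\frac12\Big(2x+\frac e{4r}\Big)\in\mathcal D .$$

Thus $\mathrm{gap}_{\rm FW}(x)\ge H/(32rN)-1/k>\epsilon$. We conclude that $\tau(x_T)>N-1$.

For $1\le l\le N-2$, let $y_+$ be the first point of the path with $\tau=l+\frac34$. Let $y_-$ be the last earlier point with $\tau=l+\frac14$. Let $t_l$ and $t'_l$ be the integer parts of the times of $y_-$ and $y_+$, respectively. These indices are ordered as claimed, and Lemma 11(c) applies to $x_{t+1}$ for $t_l\le t<t'_l$.

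*The dual iterate moves slowly along the edge.* Put $u_t=\nabla g(x_t)$ and $\tilde v=w_l/(4r)$, so that $\|\tilde v\|\le2$. For $t_l\le t<t'_l$,

$$u_{t+1}-u_t=\nabla\hat\phi_t(x_{t+1})-\nabla\phi(x_{t+1}).$$

Since $x_{t+1}+\frac\varrho2B\subset\mathcal D$, condition (2) gives $\|\nabla\hat\phi_t(x_{t+1})\|_*\le2\delta/\varrho\le\epsilon/2$. Lemma 11(c) gives $-\langle\nabla\phi(x_{t+1}),\tilde v\rangle\le H/(4rN)+2/k\le17\epsilon$. Summing over $t$,

$$\langle u_{t'_l}-u_{t_l},\tilde v\rangle\le18\epsilon j.\tag{11}$$

*From dual iterates to curvature.* Let $t_l\le t\le t'_l$, $y\in[x_t,x_{t+1}]$ and $y'\in\mathcal D$. We have $\hat\phi_t\ge\phi\ge\min_{\mathcal D}\phi$ and $\hat\phi_t(y)\le\phi(x_0)$. Therefore

$$f(y')-f(y)-\langle u_t,y'-y\rangle=\hat\phi_t(y')-\hat\phi_t(y)\ge-\Delta,$$

$$g(y')-g(y)-\langle u_t,y'-y\rangle\ge\phi(y)-\hat\phi_t(y)\ge-\Delta .$$

Adding these gives $h(y')\ge h(y)+2\langle u_t,y'-y\rangle-2\Delta$. Apply this to the pairs $(y,y')=(y_-,y_-+r\tilde v)$ and $(y_+,y_+-r\tilde v)$, and use (11):

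$$h(y_-)+h(y_+)-h(y_-+r\tilde v)-h(y_+-r\tilde v)\le36r\epsilon j+4\Delta .$$

The left side is unchanged when $h$ is replaced by $h_x$. By Lemma 11(c), the points $y_\pm\mp r\tilde v$ are within $4\eta$ of $x$. Hence

$$h_x(y_-)+h_x(y_+)\le36r\epsilon j+4\Delta+2S(x).$$

Likewise, $y_\pm$ is within $4\eta$ of $x\pm rv$. So $x\pm rv/2$ is the midpoint of $y_\pm$ and a point within $4\eta$ of $x$, and $h_x(x\pm rv/2)\le\frac12h_x(y_\pm)+\frac12S(x)$. Adding the two cases proves (10). ∎

### A.5 Proof of Theorem 2

*Step 1: directions that certify $\kappa$.* Let $\mathcal M$ be the convex set of quadratic forms $M\ge\|\cdot\|^2$. Let $\mathcal C=\operatorname{conv}\{yy^\top:y\in B\}$, which is compact. By the minimax theorem,

$$\kappa=\inf_{M\in\mathcal M}\max_{\Sigma\in\mathcal C}\langle M,\Sigma\rangle=\max_{\Sigma\in\mathcal C}\inf_{M\in\mathcal M}\langle M,\Sigma\rangle .$$

By Carathéodory's theorem, there are at most $d^2$ vectors $y_l\in B$ and probability weights $\alpha_l$ such that $\sum_l\alpha_lM(y_l)\ge\kappa$ for all $M\in\mathcal M$.

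Use an Auerbach basis $e_1,\dots,e_d$ of $\|\cdot\|$ as coordinates, so that $\|x\|_\infty\le\|x\|\le\|x\|_1$. Each $y_l$ and each $e_i$ is the difference of a pair of points of $\mathcal D$. List the pair for $y_l$ exactly $\lceil d^2\alpha_l\rceil$ times, and the pair for each $e_i$ once. This gives $n\le4d^2+2d\le5d^2$ points. Translate $\mathcal D$ so that their mean is zero, and call them $v_1,\dots,v_n$. Since $M(s-s')\le2M(s)+2M(s')$,

$$\sum_{i=1}^nM(v_i)\ge\frac{d^2\kappa}2\ge\frac{\kappa n}{10}\qquad\text{for all }M\in\mathcal M.\tag{12}$$

Replacing one member of the pair for $e_i$ by the other changes the mean by $\pm e_i/n$. Hence $\pm e_i/n\in\mathcal D$. Also $\pm e_i/2\in\operatorname{conv}\{\pm v_1,\dots,\pm v_n\}$. Since $\operatorname{conv}\{\pm e_i\}\supset B/d$, we obtain

$$\varrho B\subset\mathcal D\ \text{ for }\ \varrho=\frac1{nd},\qquad\operatorname{conv}\Big\{\pm\frac{rv_i}2\Big\}\supset\frac r{4d}B.\tag{13}$$

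*Step 2: the routes.* Set $R=\varrho/(100d)$, $r=R/(4nd)$ and $\eta=\varrho r/1000$. All three are at least $d^{-\mathcal O(1)}$. Let $Q=[-R,R]^d$ and $Q'=(1+1/d)Q$.

Partition $Q'$ into $d^{\mathcal O(d)}$ congruent cubes of $\|\cdot\|$-diameter at most $\eta$, and let $Z$ be the set of their centers. Order $Z$ so that consecutive cubes share a face. Traversing this order alternately forward and backward gives an infinite sequence whose consecutive terms are at most $\eta$ apart. We call each complete traversal a *sweep*.

The *lap* based at $z\in Z$ is the closed polygon that starts at $z$ and has edge vectors $4rv_1,\dots,4rv_n$. Its $i$th edge has label $(z+o_i,v_i)$, where

$$o_i=4r(v_1+\dots+v_{i-1})+2rv_i .$$

Note that $\|o_i\|\le R/d$, so $Q-o_i\subset Q'$.

Let $m$ be the largest integer for which $N=mn+2$ satisfies $64r\epsilon N\le\Delta/2$. Since $\epsilon\le\Delta$ and $rn=1/(400nd^3)$, we have $m\ge1$. By maximality,

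$$mn\ge\frac\Delta{384r\epsilon},\qquad\frac\Delta\epsilon\le m\le d^{\mathcal O(1)}\frac\Delta\epsilon.\tag{14}$$

Put $J=\lceil|Z|/m\rceil$, and split the first $Jm$ terms of the sequence into $J$ blocks of length $m$. Within each block, concatenate the laps, moving the last vertex of each lap but the final one to the base point of the next. Prepend an edge $4rv_n$ and append an edge $4rv_1$. This gives $J$ routes in which edges $1,\dots,N-2$ are the edges of the laps. Together they contain at least $Jm/(2|Z|)$ complete sweeps.

Apply Lemma 11 with $|x|=\|x\|_2/\sqrt d$, $\lambda=d$ and $\beta=2$. We have $K\le\Lambda^{\mathcal O(d)}$, so $\Psi$ is $\Lambda^{\mathcal O(1)}$-smooth. If $C$ in (4) is large enough, then (9) holds and $\Delta\le r^2/4000$.

*Step 3: every sweep is slow.* We claim that the following holds for all sufficiently large $k$.

> Let $h=f+g$ for a decomposition of $\phi_k$. Suppose that for every $z\in Z$ and $i\le n$, inequality (10) holds for the label $(z+o_i,v_i)$ with some $j=j(z,i)\ge0$. Then the average of $j(z,i)$ is at least $\kappa r/(36000\,\epsilon)$.

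Suppose the claim fails for infinitely many $k$, and let $h=h_k$ be a counterexample. Put $b(z,i)=18r\epsilon j(z,i)+2\Delta$. The average $\bar b$ of these numbers is at most $\kappa r^2/1000$.

For $x\in Q$, let $b_i(x)=b(z,i)$, where $z$ is the center of a cube containing $x-o_i$. Then (10) reads $E_{v_i}(x)\le b_i(x)+2S(x)$.

The function $h_x$ is convex and nonnegative, vanishes at $x$, and is at most $E_{v_i}(x)$ at $x\pm rv_i/2$. By (13), it is at most $\max_iE_{v_i}(x)$ on $x+\frac r{4d}B$. Therefore

$$S(x)\le\frac{16d\eta}r\max_iE_{v_i}(x)\le\frac1{4n}\sum_iE_{v_i}(x).$$

Summing (10) over $i$ and absorbing this term gives

$$\sum_iE_{v_i}(x)\le2\sum_ib_i(x)\qquad\text{for all }x\in Q.\tag{15}$$

Since $\operatorname{vol}Q'\le3\operatorname{vol}Q$, integration yields

$$\sum_i\int_QE_{v_i}(x)\,dx\le6n\bar b\operatorname{vol}Q.\tag{16}$$

Fix a smooth $\vartheta:\mathbb R^d\to[0,1]$, supported in $(1-\frac1{4d})Q$, with $\int\vartheta\ge\frac12\operatorname{vol}Q$. Define the quadratic form

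$$M_h(v)=\frac{\int h\,\partial_v^2\vartheta}{\int\vartheta}.$$

The distribution $\partial_v^2h$ is a nonnegative measure. The function $E_v$ is its convolution, in direction $v$, with the kernel $(r/2-|t|)_+$ of mass $r^2/4$. The translates of $\operatorname{supp}\vartheta$ by $tv_i$, for $|t|\le r/2$, lie in $Q$. Hence

$$\int_QE_{v_i}\ge\frac{r^2}4\int\vartheta\,d(\partial_{v_i}^2h)\ge\frac{r^2}8M_h(v_i)\operatorname{vol}Q .$$

Combining this with (16),

$$\sum_iM_h(v_i)\le\frac{48n\bar b}{r^2}\le0.048\,\kappa n.\tag{17}$$

We now let $k\to\infty$. By (15), $0\le h_x\le2n|Z|\bar b$ on $x+\frac r{4d}B$ for every $x\in Q$. By convexity, $\nabla h(y)-\nabla h(x)$ is then bounded for $\|y-x\|\le r/(8d)$, uniformly in $x\in Q$ and in $k$. Subtract from each $h_k$ its tangent at the origin, which does not change $M_{h_k}$. Chaining the gradient bound along segments shows that the $h_k$ are uniformly Lipschitz on $Q$.

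A subsequence therefore converges uniformly on $Q$, and its limit $h$ satisfies (17). By (6), $M_h(v)\ge\frac12\|v\|^2$ for all $v$. Thus $2M_h\in\mathcal M$, and (12) gives $\sum_iM_h(v_i)\ge0.05\,\kappa n$. This contradiction proves the claim.

*Step 4: counting iterations.* Fix $k$ large enough for the claim and for Lemma 12, and let $\phi=\phi_k$. Take any decomposition of $\phi$. Suppose that from each of the $J$ starting points, some run reaches $\mathrm{gap}_{\rm FW}\le\epsilon$ within $T$ steps.

By Lemma 12, the numbers $j$ sum to at most $JT$ over all edges. Applying the claim to each complete sweep gives

$$JT\ge\frac{Jm}{2|Z|}\cdot n|Z|\cdot\frac{\kappa r}{36000\,\epsilon}.$$

By (14), $T>c\kappa\Delta/\epsilon^2$ for a universal $c>0$. Hence (5) holds for at least one of the starting points. ∎

### A.6 Proof of Theorem 5

Let $\|\cdot\|_p$ denote the vector or Schatten norm. Here $\|\cdot\|=\frac12\|\cdot\|_p$. We take $\varrho=\frac12$, $r=10^{-3}$ and $\eta=r/2000$.

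The norm $|\cdot|=\frac14\|\cdot\|_q$ satisfies $|x|\le\|x\|\le2|x|$. Ball et al. (1994) prove, for vector and Schatten norms with $q\ge2$, that

$$\|x+y\|_q^2+\|x-y\|_q^2\le2\|x\|_q^2+2(q-1)\|y\|_q^2 .$$

Hence $\beta=\mathcal O(q)$.

Let $\mathcal N\subset\mathcal D$ be a $\frac12$-net for $\|\cdot\|_p$ with at most $5^d$ points. Then $\operatorname{conv}\mathcal N\supset\frac12\mathcal D$. Put $N=\lfloor\Delta/(128r\epsilon)\rfloor$, so that $N-2\ge\Delta/(256r\epsilon)$. For each $v\in\mathcal N$, take the route with $N$ edges that alternates between $-2rv$ and $2rv$. Its labels are $(0,\pm v)$.

Since $\Delta/\epsilon\le2^d$, we have $A=\mathcal O(1)$, so $\Psi$ is $\mathcal O(q)$-smooth. Thus (9) holds when $\Delta\le c/q$ and $c$ is small.

Suppose that for infinitely many $k$, some decomposition of $\phi_k$ admits, from each starting point, a run that reaches $\mathrm{gap}_{\rm FW}\le\epsilon$ within $T=c\,n^{1-2/p}\Delta/\epsilon^2$ steps. Each route then has an edge with $j\le T/(N-2)$. By (10),

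$$E:=\max_{v\in\mathcal N}E_v(0)\le b+2S(0),\qquad b=\frac{18r\epsilon T}{N-2}+2\Delta .$$

Normalize $h$ by subtracting its tangent at the origin. By convexity, $0\le h\le E$ on $\frac r4\mathcal D=\frac r8B$. Hence $S(0)\le(32\eta/r)E\le E/4$, and $E\le2b$.

These convex functions are uniformly bounded, so a subsequence converges on the interior of $\frac r4\mathcal D$. The limit $h$ satisfies (6), $h(0)=0$ and $h\le2b$.

Let $e_1,\dots,e_n$ be the coordinate vectors, or the diagonal matrix units. Put $y_i=\frac r5n^{-1/p}e_i$, and let $\sigma_i$ be independent random signs. All signed partial sums of the $y_i$ lie in $\frac r5\mathcal D$. Applying (6) to one sign at a time,

$$2b\ge\mathbb E\,h\Big(\sum_i\sigma_iy_i\Big)\ge\frac14\sum_i\|y_i\|^2=\frac{r^2n^{1-2/p}}{400}.$$

On the other hand, $b\le4608\,c\,r^2n^{1-2/p}+2c$. This is a contradiction for a small universal $c$. ∎

### A.7 Proof of Lemma 6

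The upper bounds follow from John's theorem. For the lower bounds, average a form satisfying (3) over coordinate permutations for the simplex, and over row and column permutations for the Birkhoff polytope. These groups preserve $B$ and act irreducibly on its span. So we may assume that $M=a\|\cdot\|_2^2$, with the Frobenius norm in the matrix case.

Let $m=\lfloor n/2\rfloor$. Let $u\in\mathbb R^n$ have $m$ entries equal to $1$, $m$ entries equal to $-1$, and any remaining entry equal to zero.

For the simplex, elements of $B$ have $\ell_1$ norm at most two, so $\|u\|\ge m$. Since $\|u\|_2^2=2m$, we get $a\ge m/2$. Testing (3) on $e_1-e_2\in B$ gives $\kappa\ge2a\ge m$.

For the Birkhoff polytope, every row of an element of $B$ has $\ell_1$ norm at most two. So $X=(e_1-e_2)u^\top$ has $\|X\|\ge m$ and $\|X\|_2^2=4m$, which gives $a\ge m/4$. Testing (3) on the difference of two permutation matrices with disjoint supports gives $\kappa\ge2na\ge nm/2$. ∎

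### A.8 Proof of Theorem 7

Use the function from Appendix A.5, and take $C$ so large that $d^{Cd}\ge4|Z|$. By (14), $m\ge\Delta/\epsilon\ge|Z|$, so there is only one route. It contains at least $m/(2|Z|)\ge2d^{-Cd}\Delta/\epsilon$ complete sweeps.

Consider a run that reaches $\mathrm{gap}_{\rm FW}\le\epsilon$ at iteration $T$, and take the indices from Lemma 12. Call a sweep with first edge $l$ and last edge $l'$ *interrupted* if the decomposition changes between steps $t$ and $t+1$ for some $t\in[t_l,t'_{l'})$.

These intervals are disjoint for different sweeps, so each change interrupts at most one sweep. At least half of the sweeps therefore use a single decomposition. The claim in Step 3 of Appendix A.5 applies to each of them, and gives

$$T\ge\frac m{4|Z|}\cdot n|Z|\cdot\frac{\kappa r}{36000\,\epsilon}.$$

The conclusion follows from (14). ∎

### A.9 Proof of Theorem 8

Write $v=v_t$ and $\theta=M(v,x)/M(v)$. Then $M(x)=\theta^2M(v)+M(x-\theta v)$, so

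$$f_t(x)=L\,\theta^2\min\{M(v),1\}+L\,M(x-\theta v).$$

Since $\|v\|^2\le\min\{M(v),1\}$,

$$\|x\|^2\le2\theta^2\|v\|^2+2\|x-\theta v\|^2\le\frac2Lf_t(x).$$

Hence $f_t$ and $f_t-\phi$ are convex. The majorant is $\hat\phi_t(x)=\phi(x_t)+\langle\nabla\phi(x_t),x-x_t\rangle+f_t(x-x_t)$, and line 3 of the algorithm ensures (2). In particular, $\phi(x_{t+1})\le\min_{\mathcal D}\hat\phi_t+\delta$.

Let $y$ attain the maximum in $\mathrm{gap}_{\rm DC}(x_t)$. Since $f_t\le LM$, evaluating $\hat\phi_t$ at $(x_t+y)/2$ gives

$$\phi(x_t)-\phi(x_{t+1})\ge\tfrac12\,\mathrm{gap}_{\rm DC}(x_t)-\delta .$$

Summing over $t$ proves the first bound.

Now suppose $\mathrm{gap}_{\rm FW}(x_t)>\epsilon$. Since $f_t(v)\le L$, evaluating $\hat\phi_t$ at $x_t+\frac\epsilon{2L}v$ gives $\phi(x_t)-\phi(x_{t+1})\ge\epsilon^2/(4L)-\delta\ge\epsilon^2/(8L)$. This proves the second bound. ∎

### A.10 Proof of Theorem 9

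We prove 1 $\Rightarrow$ 2. Let $\mathcal S$ be the Banach space of $C^{1,1}$ functions on $X$ with $\phi(0)=0$ and $\nabla\phi(0)=0$, normed by the Lipschitz constant of $\nabla\phi$. Let $\Omega_j$ be the open ball of radius $1/j$ about the origin. Let $\mathcal S_j$ consist of those $\phi\in\mathcal S$ for which some $h:\Omega_j\to[-j,j]$ makes $h\pm\phi$ convex.

Each $\mathcal S_j$ is convex and symmetric. It is closed, because $[-j,j]^{\Omega_j}$ is compact and convexity passes to pointwise limits. By assumption these sets cover $\mathcal S$, since $h=f+g$ is bounded near the origin.

By Baire's theorem, some $\mathcal S_j$ has an interior point, and so contains a ball about zero. Write $\Omega=\Omega_j$ and $R=1/j$. After rescaling, there is a constant $K$ such that every $1$-smooth $\chi$ admits a function $h:\Omega\to[-K,K]$ with $h\pm\chi$ convex.

Apply this to the function from Lemma 10, for every finite set of lines $F$ and every $\theta>0$. Take a pointwise cluster point $h$ of the resulting net as $F$ increases and $\theta\to0$. It is bounded and convex, and

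$$\mathsf D^2h(x;v)\ge\|v\|^2\qquad\text{whenever }x\pm v\in\Omega .$$

Replace $h(x)$ by $\frac12(h(x)+h(-x))-h(0)$, which preserves these properties. Then $h$ is even, $h(0)=0$ and $h(x)\ge\frac12\|x\|^2$. Being bounded and convex, $h$ is Lipschitz on the ball of radius $3R/4$.

The set $W=\{x\in\Omega:h(x)\le R^2/8\}$ is therefore a closed, symmetric, convex neighborhood of zero inside the ball of radius $R/2$. It is the unit ball of an equivalent norm. For $x,y\in W$,

$$h\Big(\frac{x+y}2\Big)\le\frac{R^2}8-\frac{\|x-y\|^2}8 .$$

By the Lipschitz bound, $W$ contains a ball of radius $a\|x-y\|^2$ about $(x+y)/2$, for some $a>0$ independent of $x$ and $y$. Hence the new norm has modulus of convexity of power type 2. ∎
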